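\documentclass{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\com}{\mathit{com}}
\newcommand{\unc}{\mathit{unc}}
\newcommand{\cchoice}{c_{\mathrm{choice}}}
\newcommand{\cunify}{c_{\mathrm{unify}}}
\newcommand{\tO}{\widetilde{O}}

\title{Optimal factoring automata in truly subcubic time and linear space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A factoring automaton is a trie-like tree that stores $n$ strings of length $m$ in a prescribed order and may inspect their positions in a different order on each branch. Such trees are used to share unification steps in logic programs. Erlebach and Papadopoulos [arXiv:2404.02354] construct one of minimum size in $O(n^2m)$ time and $O(n^2+nm)$ space. We give two deterministic algorithms that use $O(nm)$ space. The first is elementary and takes $O(nm\min\{n,m\})$ time. The second builds on the recent subcubic algorithms for the min-plus product and takes $nm\min\{n,m\}^{1-\eta}\log^{O(1)}(nm)$ time for a very small constant $\eta>0$. Conversely, we show that any polynomial saving in $n$ over the bound $n^2m$, valid for all $n$ and $m$, yields a truly subcubic algorithm for maximum-weight triangle with integer weights polynomially smaller than the number of vertices.
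\end{abstract}

\section{Introduction}

A Prolog system tries the clauses of a predicate in the order in which they are written, and neighbouring clause heads often call for the same unification steps. Unification factoring, developed by Dawson et al.~\cite{drss}, transforms the program so that such steps are shared. Finding the best transformation amounts to the following problem on strings.

Let $\calS=(S_1,\ldots,S_n)$ be a tuple of strings of length $m$. A \emph{factoring automaton} (FA) for $\calS$ is an ordered rooted tree with $n$ leaves, each at depth $m$. Its inner nodes carry positions from $\{1,\ldots,m\}$ and its edges carry characters, subject to three conditions. First, each position appears once on each root-to-leaf path. Second, on the path to the $i$-th leaf, the edge leaving the node with position $k$ carries the $k$-th character of $S_i$. Third, the edges to two consecutive children of a node carry different characters. The \emph{optimal factoring automaton} (OFA) problem asks for a FA of minimum \emph{size}, that is, with the fewest edges. For example, $\calS=(\mathsf{aa},\mathsf{ab},\mathsf{bb},\mathsf{ba})$ has a FA of size $6$ with position $1$ at the root, while position $2$ at the root leads to size $7$.

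Dawson et al.~\cite{drss} solved the OFA problem in $O(n^2m(n+m))$ time. Erlebach and Papadopoulos~\cite{ep} reduced the time to $O(n^2m)$, using $O(n^2+nm)$ space, and we know of no later improvement. We improve both bounds. Let $\mu=\min\{n,m\}$, and let $\tO$ hide factors polylogarithmic in $nm$. We give two deterministic algorithms whose space usage is $O(nm)$, which is linear in the size of the input.
\begin{itemize}
\item The first takes $O(nm\mu)$ time (Theorem~\ref{thm:closed}). It gains a factor of $n/m$ when $n>m$, and it takes linear time for strings of bounded length.
\item The second takes $\tO(nm\mu^{1-\eta})$ time for a constant $\eta>4\cdot10^{-11}$ (Theorem~\ref{thm:main}). No relation between $n$ and $m$ is assumed. For $n=m$ the time is truly subcubic.
\end{itemize}
The second algorithm is of theoretical interest only. It is a reduction to the min-plus matrix product, for which Alman and Vassilevska Williams~\cite{av} found the first truly subcubic algorithm. Their result does not apply directly, because the OFA recurrence multiplies the number of children of a node by a quantity that depends on both ends of its interval of strings. We also give a reduction in the other direction (Theorem~\ref{thm:hard}). It shows that any algorithm with a bound of the second kind solves triangle detection in truly subcubic time. The same holds for maximum-weight triangle with integer weights polynomially smaller than the number of vertices.

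In the \emph{weighted} OFA problem~\cite{drss,ep}, a node with position $k$ costs $\cchoice(k)\ge0$ if it has two or more children, and each edge with character $c$ that leaves a node with position $k$ costs $\cunify(k,c)\ge0$. Our first algorithm extends to arbitrary such costs, and the second to polynomially bounded integer costs.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:ep} recalls the known recurrence. Section~\ref{sec:algo} develops the two algorithms, Section~\ref{sec:hard} gives the reduction from triangle problems, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[x]=\{1,\ldots,x\}$ and $[i,j]=\{i,\ldots,j\}$. Consecutive strings of $\calS$ are assumed to differ, since otherwise no FA exists. Arithmetic operations, comparisons and cost lookups take constant time. In the unweighted case, all numbers formed by our reductions have $O(\log(nm))$ bits.

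As in~\cite{ep}, $\com(i,j)$ is the set of positions $k\in[m]$ with $S_i[k]=\cdots=S_j[k]$, and $\unc(i,j)=[m]\setminus\com(i,j)$. We put $w(i,j)=|\com(i,j)|$. A \emph{run} of position $k$ is a maximal interval $[i,j]$ with $k\in\com(i,j)$. The runs $R_{k,1},R_{k,2},\ldots$ of $k$, listed from left to right, partition $[n]$. The one that contains $i$ has number $\nu(i,k)$, starts at $\lambda(i,k)$ and ends at $\rho(i,k)$. These three tables can be filled in $O(nm)$ time, and $k\in\unc(i,j)$ holds if and only if $\rho(i,k)<j$. The non-empty intersections of $[i,j]$ with the runs of $k$ are the \emph{$k$-pieces} of $[i,j]$. In our example, position $1$ has the runs $[1,2],[3,4]$, and position $2$ has the runs $[1,1],[2,3],[4,4]$.

The min-plus product of matrices $X$ and $Y$ has the entries $\min_j(X(i,j)+Y(j,k))$. We use the following result of Essayag and Zabokritskiy~\cite[Theorem~1.1]{ez}, which builds on~\cite{av,cimy}: the min-plus product of two real $N\times N$ matrices can be computed deterministically in $O(N^{2.9931})$ time, where the only operations on reals are additions, subtractions and comparisons. We write this bound as $O(N^{3-\varepsilon})$ and fix
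\[
\varepsilon=1/150,\qquad \gamma=\varepsilon^3/100,\qquad \eta=\gamma/64>4\cdot10^{-11}.
\]

\section{The algorithm by Erlebach and Papadopoulos}\label{sec:ep}

Let $H(i,j)$ be the minimum size of a FA for $(S_i,\ldots,S_j)$. Dawson et al.~\cite{drss} showed that an optimal FA begins with a path for the positions in $\com(i,j)$. If $i<j$, it then branches on some $k\in\unc(i,j)$, with one branch for each $k$-piece. The FAs for the pieces share the initial path. Hence $H(i,i)=w(i,i)$, and for $i<j$ we have $H(i,j)=\min_{k\in\unc(i,j)}H(i,j,k)$, where
\begin{equation}\label{eq:rec}
\begin{split}
H(i,j,k)={}&H(i,\rho(i,k))+\sum_{\nu(i,k)<t<\nu(j,k)}H(R_{k,t})+H(\lambda(j,k),j)\\
&-\bigl(\nu(j,k)-\nu(i,k)\bigr)\,w(i,j).
\end{split}
\end{equation}
This is Equation~(3) of~\cite{ep}, whose table $D$ equals $H-w$. Erlebach and Papadopoulos separated the last term from the sum over the pieces. That lets them update the sum in constant time when $j$ grows by one, so they spend $O(m)$ time on each of the $\Theta(n^2)$ intervals.

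\section{Faster algorithms for optimal factoring automata}\label{sec:algo}

Section~\ref{sec:closed} reduces the number of intervals that are evaluated. Section~\ref{sec:array} develops a subroutine for minimizing expressions like~\eqref{eq:rec} for many intervals at once, and Section~\ref{sec:tiles} combines the two. Weights are treated in Section~\ref{sec:weighted} and the preprocessing in Section~\ref{sec:pre}.

\subsection{Restriction to closed intervals}\label{sec:closed}

Add a dummy position $0$ whose only run is $[1,n]$. It does not count towards $w$. Call an interval \emph{closed} if it is the non-empty intersection of two runs, possibly equal, of positions in $\{0,\ldots,m\}$. Equivalently,
\begin{equation}\label{eq:closed}
[i,j]\text{ is closed}\iff j=\rho(i,k)\text{ and }i=\lambda(j,k')\text{ for some }k,k'.
\end{equation}
In our example, all intervals except $[1,3]$ and $[2,4]$ are closed. The notion is an analogue of the maximal locations used in text fingerprinting, for which a bound like (C2) below is well known~\cite{bkr}. We need three properties.
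\begin{itemize}
\item[(C1)] The interval $[1,n]$, every run, and every $k$-piece of a closed interval are closed. Indeed, a non-empty intersection of three intervals is the intersection of one that starts last and one that ends first.
\item[(C2)] There are $O(n\mu)$ closed intervals, since by~\eqref{eq:closed} at most $\min\{n,m+1\}$ of them start at any index.
\item[(C3)] Each index lies in at most $(m+1)^2$ closed intervals, since it lies in $m+1$ runs.
\end{itemize}

By (C1), it suffices to evaluate~\eqref{eq:rec} on closed intervals. The preprocessing of Section~\ref{sec:pre} takes $O(nm)$ time and space. It lists the closed intervals by decreasing $i$ and, for equal $i$, by increasing $j$. It also creates one record for each interval of the form $[i,\rho(i,k)]$ or $[\lambda(i,k),i]$, accessible from $(i,k)$ in constant time. We keep the values $H$ in these records.

We process the closed intervals in the order of the list and maintain the sums $Z(k,t)=\sum_{t'\ge t}H(R_{k,t'})$. Once all closed intervals starting at $i$ are done, we compute $Z(k,t)=H(R_{k,t})+Z(k,t+1)$ for each of the at most $m$ runs that start at $i$. The sum in~\eqref{eq:rec} equals
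\[
Z(k,\nu(i,k)+1)-Z(k,\nu(j,k)).
\]
Both terms belong to runs that start after $i$, so they are known when $[i,j]$ is processed. The first and last pieces are closed proper subintervals of $[i,j]$, so their values are known too. We compute $w(i,j)$ from $\rho$ in $O(m)$ time, and then each $H(i,j,k)$ in constant time. By (C2), the total time is $O(nm\mu)$.

To output the FA, we start with a path for $\com(1,n)$ and recurse on $[1,n]$. For an interval $[i,j]$ with $i<j$, we find a minimizing $k$ again. For each $k$-piece $[i',j']$, we attach a path for the positions in $\com(i',j')\setminus\com(i,j)$, beginning with $k$, and recurse at its end. The recursion visits at most $2n-1$ intervals and spends $O(m)$ time on each. This proves our first result.

\begin{theorem}\label{thm:closed}
An optimal FA for $n$ strings of length $m$ can be constructed deterministically in $O(nm\min\{n,m\})$ time and $O(nm)$ space.
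\end{theorem}

\subsection{Min-plus products with multiplicative terms}\label{sec:array}

An \emph{array of order $s$ with $K$ layers} is a function
\begin{equation}\label{eq:array}
f(i,j,k)=A(i,k)+B(j,k)+C(i,j)+U(i,j)P(i,k)+V(i,j)Q(j,k)
\end{equation}
on $I\times J\times[K]$, where $I$ and $J$ are intervals of at most $s$ integers. It is given by the seven tables on the right. We require that their entries are integers, that $|P|,|Q|\le s$, that $U(i,\cdot)$ is monotone for each $i$, and that $V(\cdot,j)$ is monotone for each $j$. Let $W\ge2$ bound the absolute values of the entries. In this subsection, $\tO$ hides factors polylogarithmic in $sKW$.

The \emph{type} of the array is the number of tables among $U,V$ that are not identically zero. We call a pair $(i,k)$ a \emph{row}, a pair $(j,k)$ a \emph{column} and a pair $(i,j)$ a \emph{cell}. Layer $k$ is \emph{negative} if $f(i,j,k)<0$ for some cell. A row, column or cell can be \emph{disabled}, making all its values positive, by adding a number polynomial in $sW$ to its entry in $A$, $B$ or $C$.

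We first show how to find the negative layers. The plan is to approximate $f$ by ordinary min-plus products, to inspect near misses directly while they are rare, and to use a hitting set where they are frequent. This plan follows Bringmann et al.~\cite{bgsv}. Charging inspections to items that are then disabled, and the simultaneous binary search in Lemma~\ref{lem:min}, are due to Vassilevska Williams and Williams~\cite{vw}. The step specific to~\eqref{eq:array} is that a row with many near misses almost determines its value $P(i,k)$. This allows the term $UP$ to be moved into $C$.

\begin{lemma}\label{lem:neg}
Let $t\in\{0,1,2\}$ and $\gamma_t=\varepsilon(\varepsilon/10)^t$. The negative layers of an array of type at most $t$ can be found deterministically in $\tO(Ks^{2-\gamma_t}+s^{3+5t})$ time and $O(Ks^2+s^3)$ space.
\end{lemma}

\begin{proof}
For $t=0$, we compute $\min_j(C(i,j)+B(j,k))$ for all rows with $\lceil K/s\rceil$ min-plus products of order $s$, and add $A(i,k)$. For $t\ge1$ we use induction, with the parameters
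\[
b=\lceil s^{\gamma_{t-1}/10}\rceil,\qquad r=\lceil s/b^3\rceil,\qquad h=3r\bigl(1+\lfloor\log_2(2W)\rfloor\bigr).
\]
Since $b^3=O(s)$, we have $h=\tO(s/b^3)$.

\medskip\noindent\emph{Phase 1.}
Split $I$ and $J$ into segments of $b$ consecutive indices, the last ones possibly shorter. A \emph{box} is a product $I'\times J'$ of two segments. Let $i_0$ and $j_0$ be their first elements. Let $\delta(i,J')$ be the difference between the largest and smallest values of $U(i,\cdot)$ on $J'$, and define $\delta'(j,I')$ in the same way from $V(\cdot,j)$ on $I'$. On the box, put
\begin{align*}
g(i,j,k)={}&\bigl(A(i,k)+U(i,j_0)P(i,k)-s\,\delta(i,J')\bigr)\\
&+\bigl(B(j,k)+V(i_0,j)Q(j,k)-s\,\delta'(j,I')\bigr)+C(i,j).
\end{align*}
This is an array of order $b$ and type $0$. As $|P|,|Q|\le s$, it satisfies
\begin{equation}\label{eq:approx}
0\le f(i,j,k)-g(i,j,k)\le4s\max\{\delta(i,J'),\delta'(j,I')\}.
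\end{equation}

Rows and columns will collect \emph{marks}, and they become \emph{heavy} on receiving $h$ marks. We process the boxes one at a time. In each box we disable the heavy rows and columns of $g$ and find its negative layers. For each such layer $k$ that has not been reported yet, we inspect all cells of the box. If one of them has $f(i,j,k)<0$, we report $k$. Otherwise we choose one cell with $g(i,j,k)<0$ whose row and column are not heavy. If $\delta(i,J')\ge\delta'(j,I')$, row $(i,k)$ receives the mark $j$. If not, column $(j,k)$ receives the mark $i$.

Each layer is inspected at most $2sh+1$ times, so this phase takes time
\[
\tO\bigl((s/b)^2(Kb^{2-\varepsilon}+b^3)+Kshb^2\bigr)=\tO(Ks^2b^{-\varepsilon}+s^3)=\tO(Ks^{2-\gamma_t}+s^3).
\]
Since $g\le f$, any negative value of $f$ in a layer that is still unreported lies in a heavy row or a heavy column. It remains to search these. We treat the rows; the columns are symmetric.

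\medskip\noindent\emph{Phase 2.}
Consider a heavy row $(i,k)$. Its marks lie in different segments. By~\eqref{eq:approx}, a mark $j\in J'$ satisfies $0\le f(i,j,k)<4s\,\delta(i,J')$. Hence $1\le\delta(i,J')\le2W$, and in particular $U$ is not identically zero. By the choice of $h$, there are $3r$ marks whose values $\delta(i,J')$ lie in a common range $[\Delta,2\Delta)$. Let $X_{ik}$ consist of the smallest $r$ of these marks and $Y_{ik}$ of the largest $r$. For $x\in X_{ik}$ and $y\in Y_{ik}$, the segments of the middle $r$ marks lie between $x$ and $y$. As $U(i,\cdot)$ is monotone, we get
\begin{equation}\label{eq:sep}
|U(i,y)-U(i,x)|\ge r\Delta,\qquad |f(i,y,k)-f(i,x,k)|<8s\Delta.
\end{equation}

We compute a set $T\subseteq J$ that meets all the sets $X_{ik}$ and $Y_{ik}$, by repeatedly taking an element that lies in the most sets not yet met. Each step removes at least an $r/s$ fraction of the remaining sets, and there are at most $2sK$ sets at the start. So $|T|=\tO(b^3)$. With a counter and an occurrence list for each element, this takes $O(Ksr+s^2)$ time.

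Fix $(x,y)\in T^2$. For every row $(i,k)$, define
\[
\theta(i,k)=\frac{B(x,k)-B(y,k)+C(i,x)-C(i,y)+V(i,x)Q(x,k)-V(i,y)Q(y,k)}{U(i,y)-U(i,x)},
\]
with $\theta(i,k)=0$ if the denominator vanishes. Let $\pi_k(i)$ be the integer in $[-s,s]$ nearest to $\lfloor\theta(i,k)\rfloor$. When the denominator is not zero,
\[
f(i,y,k)-f(i,x,k)=\bigl(U(i,y)-U(i,x)\bigr)\bigl(P(i,k)-\theta(i,k)\bigr).
\]
If $(i,k)$ is heavy, $x\in X_{ik}$ and $y\in Y_{ik}$, then~\eqref{eq:sep} gives $|P(i,k)-\theta(i,k)|<8s/r\le8b^3$. Since $P(i,k)$ is an integer in $[-s,s]$, it follows that
\begin{equation}\label{eq:offset}
|P(i,k)-\pi_k(i)|\le8b^3.
\end{equation}

There are only $O(s^4)$ distinct vectors $\pi_k$. To see this, fix $Q(x,k)$ and $Q(y,k)$, for which there are $O(s^2)$ choices. Each coordinate $\pi_k(i)$ is then a monotone function of the single number $B(x,k)-B(y,k)$, and it changes at most $2s$ times. So at most $2s^2+1$ vectors arise for each choice. We group the layers by $\pi_k$, which takes $\tO(Ks)$ time by sorting.

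For each group, with vector $\pi$, and each integer $o$ with $|o|\le8b^3$, we form a new array on the layers of the group. We replace $C(i,j)$ by $C(i,j)+U(i,j)(\pi(i)+o)$, replace $U$ by zero, and disable the rows with $P(i,k)\ne\pi(i)+o$. The new array has type at most $t-1$ and agrees with $f$ on the rows that are not disabled. We find its negative layers by induction and report them.

By~\eqref{eq:offset} and the choice of $T$, every heavy row is left enabled for some $(x,y,o)$. Thus exactly the negative layers of $f$ are reported. There are $\tO(b^9)$ triples $(x,y,o)$, so the recursive calls take time
\[
\tO\bigl(b^9(Ks^{2-\gamma_{t-1}}+s^4\cdot s^{3+5(t-1)})\bigr)=\tO(Ks^{2-\gamma_{t-1}/10}+s^{3+5t}).
\]
This is within the claimed bound because $\gamma_t\le\gamma_{t-1}/10$. The recursion has constant depth, so all entries stay polynomial in $sW$. The tables and marks occupy $O(Ks^2)$ space, and one min-plus product needs $O(s^3)$ space.
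\end{proof}

\begin{lemma}\label{lem:min}
For any array, the values $\min_k f(i,j,k)$ for all cells can be computed deterministically in $\tO(Ks^{2-\gamma}+s^{16})$ time and $O(Ks^2+s^3)$ space.
\end{lemma}

\begin{proof}
We run a binary search for all cells simultaneously, in $O(\log(sW))$ rounds. In one round we subtract the current thresholds from $C$ and must find the cells that have a negative value in some layer. We process the layers in batches of at most $s^{12}$ and apply Lemma~\ref{lem:neg} to each batch, noting that $\gamma_2=\gamma$. If a batch has a negative layer, we evaluate the whole batch directly, and we record and disable every cell with a negative value. This happens at most $s^2$ times and costs $O(s^{14})$ each time. The calls to Lemma~\ref{lem:neg} cost $\tO(\lceil K/s^{12}\rceil s^{14-\gamma})$ in total.
\end{proof}

\subsection{Subcubic algorithm for the OFA problem}\label{sec:tiles}

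Put $s=\lceil\mu^{1/32}\rceil$ and $\ell=\lceil\mu^{1+\eta}\rceil$. Split $[n]$ into segments of $s$ consecutive indices, the last one possibly shorter. A \emph{tile} is a pair $(I,J)$ of segments such that $I=J$ or $I$ precedes $J$. It holds the intervals $[i,j]$ with $i\in I$ and $j\in J$. We write $i^*=\max I$ and $j^*=\min J$.

We again compute $H$ on the closed intervals only, and we visit only tiles that hold one. Tiles are taken by decreasing $I$ and then increasing $J$. Within a tile, intervals are taken by decreasing $i$ and then increasing $j$. We obtain this order by sorting the closed intervals. It places every interval after its proper subintervals.

Let $\widehat H$ denote the current content of the records, which is $0$ wherever no value has been computed. For each position $k$, a balanced tree with subtree sums maintains $F_k(t)=\sum_{t'\le t}\widehat H(R_{k,t'})$. Each run causes one update, so the trees need $O(nm\log n)$ time and $O(nm)$ space. When $[i,j]$ has its turn and $w(i,j)$ is known, any single $H(i,j,k)$ can be evaluated in $O(\log n)$ time.

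\paragraph{Tiles evaluated directly.}
In three kinds of tiles, we spend $\tO(m)$ time on each closed interval.
\begin{itemize}
\item[(a)] Tiles with $I=J$. They hold $O(ns)$ intervals and cost $\tO(nms)$.
\item[(b)] Tiles with $j^*-i^*>\ell$. These exist only if $n>\ell$, in which case $\mu=m$. Each of their intervals contains a multiple of $\ell$, so by (C3) they hold $O(nm^2/\ell)$ closed intervals. The cost is $\tO(nm\mu^{1-\eta})$.
\item[(c)] If $m\le n^{3/2}$: tiles with $I\ne J$ for which a run of some position in $[m]$ starts in $I$ and ends in $J$. Only $O(n\sqrt m/s)$ tiles have $j^*-i^*\le s\sqrt m$. Every other tile of this kind needs its own run of length more than $s\sqrt m$. The runs have total length $nm$, so there are at most $n\sqrt m/s$ such runs. The cost is therefore $\tO(nms\sqrt m)$. As $m\le n^{3/2}$ implies $\sqrt m\le\mu^{3/4}$, this is $\tO(nm\mu^{25/32})$.
\end{itemize}

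\paragraph{The remaining tiles.}
There are $O(n\ell/s^2)$ other tiles. In each of them, we first compute $w$ on $I\times J$. For fixed $i$, the value $w(i,j)$ counts the positions with $\rho(i,k)\ge j$, so bucketing and suffix sums give all values in $O(s(m+s))$ time.

Call a position \emph{regular} for the tile if it lies in $\unc(i^*,j^*)$. Call it \emph{exceptional} if it is not regular but lies in $\unc(\min I,\max J)$. Any other position belongs to $\com(i,j)$ throughout the tile and is not a candidate in the recurrence.

For a regular position $k$ and for $i\in I$, $j\in J$, we define the following numbers on entering the tile:
\begin{align*}
A(i,k)&=\widehat H(i,\rho(i,k))-F_k(\nu(i,k)), & P(i,k)&=\nu(i,k)-\nu(i^*,k),\\
B(j,k)&=\widehat H(\lambda(j,k),j)+F_k(\nu(j,k)-1), & Q(j,k)&=\nu(j^*,k)-\nu(j,k),
\end{align*}
and $c_k=\nu(j^*,k)-\nu(i^*,k)\in[n]$. Computing them takes $\tO(sm)$ time. Let $[i,j]$ be a closed interval of the tile. Its $k$-pieces are closed by (C1), and none of them contains both $i^*$ and $j^*$. So they belong to earlier tiles, and $\widehat H$ equals $H$ on them. Equation~\eqref{eq:rec} becomes
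\begin{equation}\label{eq:tile}
H(i,j,k)=A(i,k)+B(j,k)+w(i,j)\bigl(P(i,k)+Q(j,k)\bigr)-c_kw(i,j).
\end{equation}
We minimize the right-hand side over the regular positions for all cells, and we ignore the results for intervals that are not closed. We have $|P|,|Q|<s$, and $w$ is monotone in each argument. Apart from its last term, the right-hand side is thus an array of order $s$ with $U=V=w$. We deal with the last term in one of two ways.
\begin{itemize}
\item Case 1: $m\le n^{3/2}$. The tile is not of kind (c), so every run of a position in $[m]$ that contains $[i^*,j^*]$ starts before $I$ or ends after $J$. Whether such a run contains $[i,j]$ depends on only one of $i$ and $j$. Summing over these runs gives
\[
w(i,j)=w(i,j^*)+w(i^*,j)-w(i^*,j^*).
\]
Hence $-c_kw(i,j)$ can be distributed over $A(i,k)$ and $B(j,k)$. One call to Lemma~\ref{lem:min} suffices, and $s^{16}=O(m)$.
\item Case 2: $m>n^{3/2}$. We group the regular positions by $c_k$. Within a group, $-c_kw(i,j)$ serves as $C(i,j)$. There are at most $n$ calls to Lemma~\ref{lem:min}, with at most $m$ layers altogether, and $ns^{16}=O(n^{3/2})=O(m)$.
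\end{itemize}
In either case, the tile takes $\tO(ms^{2-\gamma})$ time. Since $s^\gamma\ge\mu^{2\eta}$, the total over all tiles is $\tO(nm\ell s^{-\gamma})=\tO(nm\mu^{1-\eta})$.

We then go through the closed intervals of the tile in order. For each $[i,j]$, we evaluate $H(i,j,k)$ directly for the exceptional positions in $\unc(i,j)$. Together with the minimum over the regular positions, this gives $H(i,j)$. If $k$ is exceptional, its run containing $[i^*,j^*]$ starts in $I$ or ends in $J$. For fixed $k$ and $J$, the run containing $j^*$ starts in just one segment. For fixed $k$ and $I$, the run containing $i^*$ ends in just one segment. So $k$ is exceptional in at most $2\lceil n/s\rceil$ tiles, and these evaluations cost $\tO(nms)$ in total.

All costs are within $\tO(nm\mu^{1-\eta})$. A tile needs $O(ms^2+s^3)=O(nm)$ working space, which is reused. Once the values $H$ are known, the FA is built as in Section~\ref{sec:closed}. We have proved our main result.

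\begin{theorem}\label{thm:main}
There is a constant $\eta>4\cdot10^{-11}$ such that an optimal FA for $n$ strings of length $m$ can be constructed deterministically in $\tO(nm\min\{n,m\}^{1-\eta})$ time and $O(nm)$ space.
\end{theorem}

\subsection{Adaptation to the weighted OFA problem}\label{sec:weighted}

Now let $H$ denote minimum cost, and put
\[
w(i,j)=\sum_{k\in\com(i,j)}\cunify(k,S_i[k]).
\]
The recurrence remains valid when $\cchoice(k)$ is added to the right-hand side of~\eqref{eq:rec}; see~\cite{drss} and~\cite[Section~4.2]{ep}. The closed intervals do not depend on the costs, so Section~\ref{sec:closed} applies unchanged.

In Section~\ref{sec:tiles}, we add $\cchoice(k)$ to $A(i,k)$. The new $w(i,j)$ is a sum of non-negative weights over the runs that contain $[i,j]$. Hence it is still monotone, can still be computed by bucketing, and still satisfies the identity in Case~1. Lemma~\ref{lem:min} needs integer entries, and its running time is polylogarithmic in their size.

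Consequently, Theorem~\ref{thm:closed} holds for arbitrary non-negative costs, and Theorem~\ref{thm:main} holds for non-negative integer costs bounded by $(nm)^{O(1)}$.

\subsection{Preprocessing}\label{sec:pre}

We form one list of all pairs $(i,\rho(i,k))$ and another of all pairs $(\lambda(i,k),i)$, for $i\in[n]$ and $0\le k\le m$. Each pair is tagged with its list and with $(i,k)$. We radix sort the two lists together, by decreasing first component and then increasing second component. A scan of the result creates one record for each distinct pair and sets a pointer to it for each of its tags. The record also lists the runs that equal its interval, for the updates of $F_k$. By~\eqref{eq:closed}, the closed intervals are exactly the pairs that occur in both lists. All of this takes $O(nm)$ time and space.

\section{A reduction from maximum-weight triangle}\label{sec:hard}

This section explains why the second algorithm needs a fast subroutine for a triangle problem. Suppose that we are given $a(x,k),b(y,k),c(x,y)\in\{0,\ldots,W\}$ for $x,y\in[N]$ and $k\in[K]$, where $W\ge1$. We want to compute
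\[
M=\max_{x,y,k}\bigl(a(x,k)+b(y,k)+c(x,y)\bigr).
\]
Choose $d$ with $2W<2^d\le4W$, and put $n=48Nd+1$ and $\Lambda=nN^2$. Assuming $\Lambda2^d\le K$, we construct an unweighted OFA instance with $n$ binary strings and $m=O(K)$.

There is a \emph{gap} between any two consecutive strings. A position \emph{cuts} the gap if the two strings differ there, and \emph{spares} it otherwise. Any choice of cut gaps can be realized by binary strings. By~\eqref{eq:rec}, $G=nm-H(1,n)$ is the largest total gain in the following process. Starting with $[1,n]$, repeatedly replace an interval $[i,j]$ with $i<j$ by its $k$-pieces for some $k\in\unc(i,j)$, and gain $w(i,j)$ for each gap of $[i,j]$ that $k$ cuts.

\paragraph{Construction.}
Divide the gaps into $12N$ blocks of $4d$ consecutive gaps. The first $10N-1$ blocks are \emph{outer} blocks, and the others are numbered $-N,\ldots,N$ from left to right. Colour all blocks cyclically with six colours. The gaps are alternately \emph{separators} and \emph{data gaps}. The $2d$ data gaps of a block are named $(h,z)$, with $0\le h<d$ and $z\in\{0,1\}$, and $(h,z)$ has \emph{value} $K+z\Lambda2^h$. The total value of a block is at most $3dK$.

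A position \emph{spells} $v=\sum_{h<d}v_h2^h$ in a block if the gaps that it spares there are exactly the gaps $(h,v_h)$. Their total value is $dK+\Lambda v\le2dK$. There are three kinds of positions.
\begin{itemize}
\item For each $(x,y)\in[N]^2$ there is a \emph{selector}. It spares all gaps in the blocks $-x,\ldots,y$. It spells $c(x,y)$ in the first outer block and $W$ in each of the next $10N-2-x-y$ outer blocks. It cuts all other gaps.
\item For each $k\in[K]$ there is a \emph{vertex position}. It cuts all gaps of the outer blocks and spells $0$ in block $0$. For $x,y\in[N]$, it spells $W+a(x,k)-a(x-1,k)$ in block $-x$ and $W+b(y,k)-b(y-1,k)$ in block $y$, where $a(0,k)=b(0,k)=0$.
\item For each colour there are $2K$ \emph{fillers}, which spare only data gaps in blocks of that colour. We choose them so that the number of non-selectors sparing each data gap equals its value. This is possible because the values lie in $[K,2K]$.
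\end{itemize}
Thus $m=N^2+13K=O(K)$. Every gap is cut by some filler, so consecutive strings differ.

\paragraph{Analysis.}
Selectors contribute at most $N^2$ to the gain of each gap, and hence less than $\Lambda$ in total. The other positions cut all separators. They therefore contribute only when a data gap has been \emph{isolated}, meaning that it is the only gap of an interval in the process, and then they contribute its value. If $G^*$ is the largest total value that can be isolated, we have $G^*\le G<G^*+\Lambda$.

Splitting an interval that contains a separator by a non-selector isolates exactly the gaps spared in it. If this is the first step, the isolated value is at most $(2N+1)\cdot2dK$ for a vertex position and at most $2N\cdot3dK$ for a filler. Both are at most $6NdK$.

Suppose instead that the first step uses selector $(x,y)$. In the outer blocks it isolates the value
\[
(10N-1-x-y)dK+\Lambda\bigl(c(x,y)+(10N-2-x-y)W\bigr).
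\]
The only piece with more than one gap consists of the blocks $-x,\ldots,y$. Further selectors shrink this piece, keep block $0$ in it, and isolate nothing. So it is eventually split by a non-selector. Vertex position $k$ then isolates at most
\[
(x+y+1)dK+\Lambda\bigl((x+y)W+a(x,k)+b(y,k)\bigr),
\]
with equality if no further selector was used. A filler isolates at most $3dK\lceil(x+y+1)/6\rceil$, which is at most $(x+y+1)dK$ since $x+y+1\ge3$. Taking the best choice gives
\[
G^*=10NdK+\Lambda\bigl((10N-2)W+M\bigr).
\]
Hence $M=\lfloor(G-10NdK)/\Lambda\rfloor-(10N-2)W$.

Now consider a complete tripartite graph with $K$ vertices in each part and integer weights between $0$ and $W=\lfloor K^{1-\sigma}\rfloor$, for a constant $\sigma\in(0,1]$. Put $N=\lfloor K^{\sigma/4}\rfloor$. Then $\Lambda2^d=O(K^{1-\sigma/4}\log K)$, which is at most $K$ for large $K$. Cover each of the first two parts by $\lceil K/N\rceil$ sets of size $N$, and apply the construction to each pair of sets. This yields $O(K^2/N^2)$ OFA instances with $n=O(N\log K)$ and $m=O(K)$, each built in $O(nm)$ time. Adding up the running times proves the following.

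\begin{theorem}\label{thm:hard}
Let $\zeta,\sigma\in(0,1]$ be constants, and suppose that the unweighted OFA problem for binary strings can be solved in $\tO(n^{2-\zeta}m)$ time for all $n$ and $m$. Then the maximum weight of a triangle in a complete tripartite graph with $K$ vertices per part and integer edge weights in $[0,K^{1-\sigma}]$ can be computed in $K^{3-\zeta\sigma/4}\log^{O(1)}K$ time.
\end{theorem}

The reduction uses no matrix multiplication, and the case $\sigma=1$ includes triangle detection.

\section{Conclusions}\label{sec:conc}

Restricting the dynamic program to closed intervals solves the OFA problem in $O(nm\min\{n,m\})$ time and linear space. Evaluating these intervals in tiles with min-plus products saves a further factor of $\min\{n,m\}^{\eta}$, up to logarithmic factors, within the same space.

Two questions remain. Our reduction turns a saving of $\varepsilon$ in the exponent of the min-plus product into a saving of only $\varepsilon^3/6400$, and it would be interesting to obtain one that is linear in $\varepsilon$. Also, the instances of Section~\ref{sec:hard} have $m$ much larger than $n$, so they leave open how far the running time can be reduced when $m\le n$.

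\end{document}
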